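# Kuhn–Tucker Operators for Nonlinear Composite Minimization in General Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briceño-Arias and Combettes associated a maximally monotone Kuhn–Tucker operator with the minimization of $\phi\circ f+g\circ L$ in reflexive spaces, for scalar $f$. We prove maximal monotonicity in arbitrary Banach spaces, for vector-valued $f$, and without qualification conditions. The main assumption is that the Lagrangian is convex and lower semicontinuous in the primal variable. Multipliers may be taken in a predual if $\phi$ is weak* lower semicontinuous. The operator is moreover of type (FPV), so it remains maximal after addition of any maximally monotone operator with full domain. When $f$ takes values in a reflexive space, we characterize approximate solvability of the resolvent inclusions. For a given $L$, it holds for all data if and only if $L$ is weakly compact.

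## 1 Introduction

This paper concerns the problem below, in which no space needs to be reflexive. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions $X\to\left]-\infty,+\infty\right]$.

**Problem 1.1** Let $X$, $Y$, and $W$ be real Banach spaces and let $Z$ be a closed subspace of $W^*$; the main cases are $W=Z^*$ and $Z=W^*$. Let $\phi\colon Z\to\left]-\infty,+\infty\right]$ be proper, convex, and $\sigma(Z,W)$-lower semicontinuous, with conjugate $\phi^*\in\Gamma_0(W)$. Let $g\in\Gamma_0(Y)$, let $L\colon X\to Y$ be linear and bounded, let $C\subset X$ be nonempty and convex, and let $f\colon C\to Z$ and $h\colon C\to\mathbb R$. For $w\in\operatorname{dom}\phi^*$, set
$$h_w(x)=\begin{cases}h(x)+\langle w,f(x)\rangle,&\text{if }x\in C;\\+\infty,&\text{if }x\in X\smallsetminus C.\end{cases}$$
Assume that one of the following holds:

- **[a]** Every $h_w$ lies in $\Gamma_0(X)$.
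- **[b]** $W=Z^*$, every $h_w$ is convex and lower semicontinuous at each point of $C$, and at least one $h_w$ lies in $\Gamma_0(X)$.

The task is to
$$\underset{x\in C}{\text{minimize}}\;\;h(x)+\phi(f(x))+g(Lx).\tag{1.1}$$
The optimal value is $\mu$, and $\mathscr P$ is the set of minimizers with finite value.

**Example 1.2** Let $h,f_1,\dots,f_m\in\Gamma_0(X)$ have domains with nonempty intersection $C$, and set $f=(f_1,\dots,f_m)$. Let $\phi\in\Gamma_0(\mathbb R^m)$ be increasing, with $\operatorname{dom}\phi^*\cap\left]0,+\infty\right[^m\neq\varnothing$. Then [b] holds. For $m=1$, the last condition says that $\phi$ is not constant. If in addition $h=0$ and $X$ and $Y$ are reflexive, we obtain the problem of [4].

**Example 1.3** Let $W=Z^*$, let $\phi\in\Gamma_0(Z)$ be increasing with respect to a closed convex cone $K$, let $h\in\Gamma_0(X)$, and set $C=\operatorname{dom}h$. Let $f\colon X\to Z$ be such that $\langle w,f(\cdot)\rangle\in\Gamma_0(X)$ whenever $w$ is nonnegative on $K$. Then [a] holds. This covers semi-infinite programs with measures as multipliers.

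**Example 1.4** Let $W=\ell^1$ and $Z=\ell^\infty$, and let $\phi$ be proper, convex, increasing, and weak* lower semicontinuous. Let $h\in\Gamma_0(X)$, set $C=\operatorname{dom}h$, and let $f=(f_k)_{k\geq1}$ be a sequence of nonnegative functions in $\Gamma_0(X)$ which is bounded at each point of $C$. Then [a] holds. The multipliers are summable sequences rather than finitely additive measures.

In the reflexive scalar case, Briceño-Arias and Combettes [4, Theorem 3.7] described the solutions to (1.1), under a qualification condition, through the zeros of a maximally monotone Kuhn–Tucker operator $\boldsymbol M+\boldsymbol S$, where $\boldsymbol S$ is linear and skew. The expanded version [5] allows more terms, but its spaces are still reflexive and its compositions scalar. Conjugation and duality formulas for vector-valued compositions are well known [7, 15, 18]. The difficulty in general spaces is maximality.

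In [4], maximality comes from two general theorems. The first is Rockafellar's theorem on saddle functions [11, Theorem 3], which assumes that one of the two spaces is reflexive. The second is the sum theorem, which was recently disproved in nonreflexive spaces by Yang [16], even when one summand is a bounded operator of rank one. Boţ [3] likewise exhibited a maximally monotone operator which is not of type (FPV). Some cases remain within reach of known results: finite, separately continuous Lagrangians are covered by [11], and the cases of a reflexive $W$ or a bounded linear $f$ can be assembled from [11, 13, 14, 17]. We know of no earlier result that covers Problem 1.1 when $X$ and $W$ are both nonreflexive.

Our main result, Theorem 3.8, extends [4, Theorem 3.7] to Problem 1.1 and strengthens maximality to type (FPV). For this conclusion, $f$ need not be continuous or locally bounded, and no domain needs interior points. Under [a], a Baire category argument on primal-dual pairs takes the place of weak compactness.

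Section 2 collects background and Section 3 proves the main result. Section 4 determines, for reflexive $Z$, when the resolvent inclusions are approximately solvable. We do not extend the Hilbertian algorithms of [4, 5].

## 2 Notation and background

All duality pairings are written $\langle\cdot,\cdot\rangle$. Direct sums carry the $\ell^2$ norm, and a Banach space $E$ is viewed as a subspace of $E^{**}$. Thus the subdifferential of a function on $E^*$ takes values in $E^{**}$. The $\varepsilon$-subdifferential is $\partial_\varepsilon$, and $J_\varepsilon=\partial_\varepsilon(\|\cdot\|^2/2)$. For a convex set $\Omega$, the relation $0\in\operatorname{sri}\Omega$ means that $0\in\Omega$ and that the cone generated by $\Omega$ is a closed subspace.

Let $A\colon E\to2^{E^*}$ be monotone. A pair $(x_0,u_0)$ is *monotonically related* to a set $G\subset E\times E^*$ if $\langle x-x_0,u-u_0\rangle\geq0$ for all $(x,u)\in G$.

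- $A$ is of *type (FPV)* if, for every open convex set $U$ meeting $\operatorname{dom}A$, every pair in $U\times E^*$ monotonically related to $\operatorname{gra}A\cap(U\times E^*)$ lies in $\operatorname{gra}A$.
- $A$ is of *type (D)* if every pair in $E^{**}\times E^*$ monotonically related to $\operatorname{gra}A$ is the weak*$\times$norm limit of a bounded net in $\operatorname{gra}A$.

We use the following results.

**(F1)** [6] If $H\in\Gamma_0(E)$, $\varepsilon>0$, and $u\in\partial_{\varepsilon^2}H(x)$, there exists $(x',u')\in\operatorname{gra}\partial H$ with $\|x'-x\|\leq\varepsilon$ and $\|u'-u\|\leq\varepsilon$.

**(F2)** [18, Theorem 2.4.11] If $H$ is proper, convex, and lower semicontinuous on a Hausdorff locally convex space, $x\in\operatorname{dom}H$, and $\varepsilon>0$, then for every $d$,
$$\sup_{u\in\partial_\varepsilon H(x)}\langle d,u\rangle=\inf_{s>0}\frac{H(x+sd)-H(x)+\varepsilon}{s}.$$

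**(F3)** Maximally monotone operators on finite-dimensional spaces are of type (FPV). This follows from the finite-dimensional sum theorem and [13, Theorem 44.1].

**(F4)** [17] The sum of a maximally monotone operator of type (FPV) and a maximally monotone operator with full domain is maximally monotone.

**(F5)** [18, Theorem 2.7.1(vii)] Let $X$ and $V$ be Banach spaces, let $F\in\Gamma_0(X\oplus V)$, and let $\Omega$ be the projection of $\operatorname{dom}F$ onto $V$. If $0\in\operatorname{sri}\Omega$, then $\inf F(\cdot,0)=-\min F^*(0,\cdot)$.

**(F6)** [8, 9, 10] Let $A$ be maximally monotone, and let $\Phi\in\Gamma_0(E\oplus E^*)$ majorize the pairing and coincide with it on $\operatorname{gra}A$. The following are equivalent: $A$ is of type (D); $\Phi^*$ majorizes the pairing on $E^*\times E^{**}$; $\operatorname{ran}(A(\cdot+x)+J_\varepsilon)=E^*$ for all $x\in E$ and $\varepsilon>0$.

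We also need two radial slopes. Let $H\colon E\to\left]-\infty,+\infty\right]$ be convex, with directional derivative $H'$, and let $x\in\operatorname{dom}H$. Call $x$ an *entry point* of $\operatorname{dom}H$ if $tx\notin\operatorname{dom}H$ for every $t\in\left]0,1\right[$. Set
$$r(H,x)=\sup_{0<t<1}\frac{H(x)-H(tx)}{1-t}=-H'(x;-x),\qquad
\rho(H,x)=\begin{cases}-\infty,&\text{if $x$ is an entry point};\\H'(x;x),&\text{otherwise.}\end{cases}$$
Then $r(H,x)=-\infty$ exactly at entry points, and convexity gives
$$r(H,x)\leq\rho(H,x)\quad\text{and}\quad(\forall u\in\partial H(x))\;\;r(H,x)\leq\langle x,u\rangle.\tag{2.1}$$
Recall that a function in $\Gamma_0(E)$ is continuous on every segment contained in its domain.

## 3 Duality theory in general Banach spaces

The first lemma produces subgradients from radial slopes. Its renorming device goes back to Borwein [2]. Proving maximality through slopes is in the spirit of Simons [12].

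**Lemma 3.1** *Let $E$ be a Banach space, let $H\in\Gamma_0(E)$, let $x\in\operatorname{dom}H$, and let $\alpha\in\mathbb R$ satisfy $r(H,x)<\alpha$.*

*(i) For every $\varepsilon>0$, there exists $u\in\partial_\varepsilon H(x)$ with $\langle x,u\rangle<\alpha$. This item also holds in Hausdorff locally convex spaces.*

*(ii) There is a sequence $(x_n,u_n)$ in $\operatorname{gra}\partial H$ such that $x_n\to x$, $H(x_n)\to H(x)$, $\langle x_n-x,u_n\rangle\to0$, and $\langle x_n,u_n\rangle<\alpha$.*

*(iii) There is a sequence $t_n\to1$ in $\left]0,1\right]$ such that $t_nx\in\operatorname{dom}H$ and $\rho(H,t_nx)<\alpha$.*

*(iv) If $\rho(H,x)<\alpha$, and if convex functions $H_n$ with domain $\operatorname{dom}H$ converge pointwise to $H$, then $\rho(H_n,x)<\alpha$ for large $n$.*

*Proof.* (i): For $d=-x$, the right-hand side in (F2) is at least $H'(x;-x)>-\alpha$.

(ii): Take $\alpha'\in\left]r(H,x),\alpha\right[$, $\varepsilon\in\left]0,1\right]$, and $u\in\partial_{\varepsilon^2}H(x)$ with $\langle x,u\rangle<\alpha'$. Apply (F1) with the equivalent norm $\|\cdot\|+|\langle\cdot,u\rangle|$. The resulting pair $(x',u')$ satisfies $\|x'-x\|\leq\varepsilon$ and $|\langle x'-x,u'\rangle|\leq\varepsilon+\varepsilon^2$. Since $t\mapsto t+\varepsilon|t|$ is nondecreasing,
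$$\langle x',u'\rangle\leq\langle x,u\rangle+\varepsilon\big(2+\|x\|+|\langle x,u\rangle|\big)\leq\alpha'+\varepsilon\big(2+\|x\|+|\alpha'|\big).\tag{3.1}$$
Moreover, $H(x')\leq H(x)+\langle x'-x,u'\rangle$. Let $\varepsilon\downarrow0$ and use lower semicontinuity.

(iii): If $x$ is an entry point, take $t_n=1$. Otherwise, for $t<1$ close to $1$,
$$H'(tx;tx)\leq t\,\frac{H(x)-H(tx)}{1-t}\leq t\,r(H,x)<\alpha.$$

(iv): Entry points depend only on the domain, and $H'(x;x)$ is an infimum of difference quotients. ∎

It is convenient to merge the two composite terms of (1.1) into one.

**Assumption 3.2** $X$ and $W$ are Banach spaces, $C\subset X$ is nonempty and convex, $h\colon C\to\mathbb R$, $T\colon C\to W^*$, $\psi\in\Gamma_0(W)$, and $\Delta=\operatorname{dom}\psi$. For $w\in\Delta$, the function $k_w$ equals $h+\langle w,T\cdot\rangle$ on $C$ and $+\infty$ elsewhere. One of the following holds:

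- **(A)** Every $k_w$ lies in $\Gamma_0(X)$.
- **(B)** $W=V^*$ for a Banach space $V$, $T(C)\subset V$, and $\psi=\theta^*$ with $\theta\in\Gamma_0(V)$. Every $k_w$ is convex and lower semicontinuous at each point of $C$, and $k_e\in\Gamma_0(X)$ for some $e\in\Delta$.

Define $A\colon X\oplus W\to2^{X^*\oplus W^*}$ by
$$A(x,w)=\partial k_w(x)\times\big(\partial\psi(w)-Tx\big)\tag{3.2}$$
on $C\times\Delta$, and by $A(x,w)=\varnothing$ elsewhere.

**Lemma 3.3** *Suppose that (B) holds. Set $F(x,v)=h(x)+\theta(Tx+v)$ on $C\times V$, and $F=+\infty$ elsewhere.*

*(i) For $w\in\Delta$, the lower semicontinuous hull $\bar k_w$ lies in $\Gamma_0(X)$ and agrees with $k_w$ on $C$. Moreover, $k_{(1-t)w+te}\in\Gamma_0(X)$ for every $t\in\left]0,1\right]$.*

*(ii) $F\in\Gamma_0(X\oplus V)$. Its conjugate is $F^*(u,w)=k_w^*(u)+\psi(w)$ if $w\in\Delta$, and $+\infty$ otherwise.*

*(iii) For $v\in V$, we have $(u,v)\in A(x,w)\Leftrightarrow(u,w)\in\partial F(x,v)$.*

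*Proof.* (i): The convex function $\bar k_w$ agrees with $k_w$ on $C$ by assumption. It is lower semicontinuous and finite somewhere, hence proper. For $t\in\left]0,1\right[$, we have $k_{(1-t)w+te}=(1-t)\bar k_w+tk_e$ on $X$.

(ii): The function $F$ is proper, and
$$F(x,v)=\sup_{w\in\Delta}\big(k_w(x)+\langle w,v\rangle-\psi(w)\big).$$
Since $\psi$ is continuous on segments in $\Delta$, the supremum may be restricted to the points $(1-t)w+te$ of (i). Hence $F$ is convex and lower semicontinuous. The substitution $v'=Tx+v$ gives $F^*$.

(iii): Both sides force $(x,w)\in C\times\Delta$. In that case,
$$\begin{aligned}F(x,v)+F^*(u,w)-\langle x,u\rangle-\langle w,v\rangle={}&\big[k_w(x)+k_w^*(u)-\langle x,u\rangle\big]\\&+\big[\theta(Tx+v)+\psi(w)-\langle w,Tx+v\rangle\big].\end{aligned}\tag{3.3}$$
The brackets are nonnegative, and both vanish exactly when $(u,v)\in A(x,w)$. ∎

Under (A), the set $T(C)$ need not lie in a predual of $W$, and Lemma 3.3 is unavailable. We use instead the following one-sided bound on $T$.

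**Lemma 3.4** *Suppose that (A) holds, and let $\Sigma$ be a nonempty subset of $C\times\Delta$. Set $j(x,w)=(x,w,k_w(x),\psi(w))$. There exist $N\in\mathbb N$ and an open set $O\subset X\times W\times\mathbb R^2$ meeting $j(\Sigma)$ such that, whenever $(x,w)\in\Sigma$ and $j(x,w)\in O$,*
$$(\forall a\in\Delta)\quad\langle a-w,Tx\rangle\leq N\|a-w\|.\tag{3.4}$$

*Proof.* The closure $Q$ of $j(\Sigma)$ is a complete metric space. If $(x,w,c,d)\in Q$, then $\psi(w)\leq d$, so $w\in\Delta$. For integers $n,N\geq1$, set
$$\begin{aligned}G_n&=\big\{(x,w,c,d)\in Q\;\big|\;(\exists y\in C)\;\|y-x\|<1/n\text{ and }h(y)+\langle w,Ty\rangle<c+1/n\big\},\\
Q_N&=\big\{(x,w,c,d)\in Q\;\big|\;(\forall a\in\Delta)\;k_a(x)\leq c+N\|a-w\|\big\}.\end{aligned}$$
Each $G_n$ is open in $Q$ and contains $j(\Sigma)$, so $Q\smallsetminus G_n$ is nowhere dense. Each $Q_N$ is closed by (A).

Let $(x,w,c,d)\in\bigcap_nG_n$. Lower semicontinuity of $k_w$ gives $k_w(x)\leq c$. Hence $x\in C$, and $k_a(x)\leq c+\|Tx\|\,\|a-w\|$ for every $a\in\Delta$. Thus the sets $Q_N$ and $Q\smallsetminus G_n$ together cover $Q$.

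By Baire's theorem, there exist $N$ and an open set $O$ with $\varnothing\neq O\cap Q\subset Q_N$. The set $O$ meets $j(\Sigma)$ by density, and $j(x,w)\in Q_N$ is exactly (3.4). ∎

The next proposition is the core of the argument.

**Proposition 3.5** *Under Assumption 3.2, let $U\subset X\oplus W$ be open and let $\gamma\in\mathbb R$. Call $(x,w)\in U\cap(C\times\Delta)$ deficient if there exist $\alpha,\beta\in\mathbb R$ such that*
$$r(k_w,x)<\alpha,\qquad r(\psi,w)<\beta,\qquad\alpha+\beta-\langle w,Tx\rangle<\gamma.\tag{3.5}$$
*Suppose that*
$$(\forall(x,w)\in U)(\forall(u,v)\in A(x,w))\quad\langle x,u\rangle+\langle w,v\rangle\geq\gamma.\tag{3.6}$$
*Then there is no deficient pair.*

*Proof.* **Case (A), first step.** Let $\Sigma$ be the set of deficient pairs $(x,w)$ for which $w$ is not an entry point of $\Delta$. Suppose that $\Sigma\neq\varnothing$. Take $N$ and $O$ from Lemma 3.4, and take $(\bar x,\bar w)\in\Sigma$ with $j(\bar x,\bar w)\in O$, together with $\alpha$ and $\beta$ as in (3.5).

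We may assume that
$$\rho(k_{\bar w},\bar x)<\alpha\quad\text{and}\quad\psi'(\bar w;\bar w)<\beta.\tag{3.7}$$
Indeed, choose $s_0\in\left]0,1\right[$ with $s_0\bar w\in\Delta$. The function $\langle\bar w,T\cdot\rangle=(k_{\bar w}-k_{s_0\bar w})/(1-s_0)$ is continuous on segments in $C$. By Lemma 3.1(iii), replacing $\bar x$ by $t\bar x$ with $t$ close to $1$ gives the first inequality. By Lemma 3.1(iii)–(iv), then replacing $\bar w$ by $s\bar w$, with $s\in\left]s_0,1\right]$ close to $1$, gives the second and preserves the first. Both replacements preserve (3.5), membership in $\Sigma$, and $j(\bar x,\bar w)\in O$.

By (3.7), there exists $\sigma>0$ such that
$$\psi((1+\sigma)\bar w)-\psi(\bar w)<\sigma\beta.\tag{3.8}$$
Lemma 3.1(ii) provides $(w_n,v_n)\in\operatorname{gra}\partial\psi$, $n\geq1$, with
$$w_n\to\bar w,\quad\psi(w_n)\to\psi(\bar w),\quad\langle w_n-\bar w,v_n\rangle\to0,\quad\langle w_n,v_n\rangle<\beta.\tag{3.9}$$
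Set
$$\delta_n=(N+\|T\bar x\|)\|w_n-\bar w\|+1/n,\qquad H_n=\max\{k_{w_n},\,k_{\bar w}-\delta_n\}.$$
Then $H_n\in\Gamma_0(X)$ has domain $C$, $H_n\to k_{\bar w}$ pointwise, and $H_n(\bar x)>k_{\bar w}(\bar x)-\delta_n$. For large $n$, Lemma 3.1(iv) and (ii) therefore yield $(x_n,u_n)\in\operatorname{gra}\partial H_n$ such that
$$x_n\to\bar x,\qquad H_n(x_n)\to k_{\bar w}(\bar x),\qquad\langle x_n,u_n\rangle<\alpha,$$
and such that $\ell_n=H_n(x_n)+\langle\cdot-x_n,u_n\rangle$ satisfies $\ell_n(\bar x)>k_{\bar w}(\bar x)-\delta_n$.

The functions $p_n=k_{w_n}-\ell_n$ and $q_n=k_{\bar w}-\delta_n-\ell_n$ are convex and finite on $C$. Their maximum is nonnegative and vanishes at $x_n$. Separating the convex set $\{(p_n(y),q_n(y))\mid y\in C\}+\mathbb R_+^2$ from the open negative quadrant gives $\lambda_n\in[0,1]$ with
$$(1-\lambda_n)p_n+\lambda_nq_n\geq0\quad\text{on }C.$$
Equality holds at $x_n$, and $\lambda_n<1$ because $q_n(\bar x)<0$. Setting $w_n'=(1-\lambda_n)w_n+\lambda_n\bar w$, we obtain
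$$u_n\in\partial k_{w_n'}(x_n)\quad\text{and}\quad k_{w_n'}(x_n)=H_n(x_n)+\lambda_n\delta_n.\tag{3.10}$$
By convexity and lower semicontinuity, $\psi(w_n')\to\psi(\bar w)$. Hence $j(x_n,w_n')\to j(\bar x,\bar w)$.

Since $k_{\bar w}\leq H_n+\delta_n$ and $k_{\bar w}$ is lower semicontinuous, we also have $k_{\bar w}(x_n)\to k_{\bar w}(\bar x)$. Now
$$\langle w_n',Tx_n\rangle=k_{w_n'}(x_n)-k_{\bar w}(x_n)+\frac{k_{(1+\sigma)\bar w}(x_n)-k_{\bar w}(x_n)}{\sigma},$$
and $k_{(1+\sigma)\bar w}$ is lower semicontinuous. Thus $\liminf\langle w_n',Tx_n\rangle\geq\langle\bar w,T\bar x\rangle$. For large $n$, it follows that
$$(x_n,w_n')\in U,\qquad j(x_n,w_n')\in O,\qquad\alpha+\beta-\langle w_n',Tx_n\rangle<\gamma.\tag{3.11}$$
If $\lambda_n=0$ for such an $n$, then $(u_n,v_n-Tx_n)\in A(x_n,w_n)$ violates (3.6). Hence $0<\lambda_n<1$ for large $n$.

We claim that $(x_n,w_n')\in\Sigma$ for large $n$. Since $w_n=w_n'+\lambda_n(w_n-\bar w)$ and $v_n\in\partial\psi(w_n)$,
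$$\psi'(w_n';w_n-\bar w)\leq\frac{\psi(w_n)-\psi(w_n')}{\lambda_n}\leq\langle w_n-\bar w,v_n\rangle.$$
Furthermore,
$$\sigma w_n'=\big((1+\sigma)\bar w-w_n'\big)+(1+\sigma)(1-\lambda_n)(w_n-\bar w).$$
Sublinearity of the directional derivative, (3.8), and (3.9) give, for large $n$,
$$\sigma\psi'(w_n';w_n')\leq\psi((1+\sigma)\bar w)-\psi(w_n')+(1+\sigma)|\langle w_n-\bar w,v_n\rangle|<\sigma\beta.$$
By (2.1), (3.10), and (3.11), the pair $(x_n,w_n')$ is deficient. Next, take $s\in\left]0,1\right[$ with $s\bar w\in\Delta$ and set $\tau=1-\lambda_n+\lambda_n/s>1$. Then $w_n'/\tau$ is a convex combination of $w_n$ and $s\bar w$, so $w_n'$ is not an entry point. This proves the claim.

Since $0<\lambda_n<1$, we have $p_n(x_n)=q_n(x_n)=0$, and hence $\langle\bar w-w_n,Tx_n\rangle=\delta_n$. Applying (3.4) at $(x_n,w_n')$ with $a=\bar w$ yields
$$(1-\lambda_n)\delta_n\leq N(1-\lambda_n)\|\bar w-w_n\|.$$
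This contradicts the definition of $\delta_n$. Therefore, in every deficient pair $(x,w)$, the point $w$ is an entry point of $\Delta$.

**Case (A), second step.** Now let $\Sigma$ be the set of all deficient pairs, and suppose that it is nonempty. Take $N$ and $O$ from Lemma 3.4, and $(\bar x,\bar w)\in\Sigma$ with $j(\bar x,\bar w)\in O$. By the first step, $r(\psi,\bar w)=-\infty$.

When $w$ is an entry point, a pair $(x,w)\in U\cap(C\times\Delta)$ is deficient as soon as $r(k_w,x)<+\infty$. By Lemma 3.1(iii), we may thus assume that $\rho(k_{\bar w},\bar x)<\alpha$ for some $\alpha\in\mathbb R$. Lemma 3.1(ii) and a diagonal choice give $(w_n,v_n)\in\operatorname{gra}\partial\psi$ such that
$$w_n\to\bar w,\qquad\psi(w_n)\to\psi(\bar w),\qquad\langle w_n,v_n\rangle\to-\infty.$$
For large $n$, Lemma 3.1(iv) gives $r(k_{w_n},\bar x)<\alpha$. The sequence $\langle w_n,T\bar x\rangle$ is bounded, so (2.1) shows that $(\bar x,w_n)$ is deficient for large $n$. By the first step, $w_n$ is then an entry point.

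By Lemma 3.1(ii), choose $(x_n,u_n)\in\operatorname{gra}\partial k_{w_n}$ with $\langle x_n,u_n\rangle<\alpha$ and $j(x_n,w_n)\to j(\bar x,\bar w)$. For large $n$, the pair $(x_n,w_n)$ lies in $\Sigma$ and satisfies (3.4). Since $v_n\in\partial\psi(w_n)$, the point $w_n$ minimizes
$$\psi-\langle\cdot,v_n+Tx_n\rangle+N\|\cdot-w_n\|.$$
The sum rule with a continuous summand gives $b_n\in W^*$ with $\|b_n\|\leq N$ and $v_n+Tx_n+b_n\in\partial\psi(w_n)$. Hence $(u_n,v_n+b_n)\in A(x_n,w_n)$, while
$$\langle x_n,u_n\rangle+\langle w_n,v_n+b_n\rangle\leq\alpha+\langle w_n,v_n\rangle+N\|w_n\|\to-\infty.$$
This contradicts (3.6).

**Case (B).** Let $(x,w)$ be deficient. We first arrange that $r(\bar k_w,x)<\alpha$. If $x$ is not an entry point of $C$, this holds because $\bar k_w=k_w$ on $C$. If $x$ is an entry point, replace $w$ by a nearby point in the relative interior of $\Delta\cap\operatorname{span}\{w,e\}$. For the new $w$, Lemma 3.3(i) gives $k_w=\bar k_w$. Moreover, $r(\psi,w)<+\infty$ and $r(k_w,x)=-\infty$, so (3.5) holds with new $\alpha$ and $\beta$.

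Set $\beta'=\beta-\langle w,Tx\rangle$ and take $\varepsilon\in\left]0,1\right]$. Apply Lemma 3.1(i) to $\bar k_w$, and to $\psi$ on $V^*$ with its weak* topology. We obtain $u\in X^*$ and $v\in V$ such that $\langle x,u\rangle<\alpha$, $\langle w,v\rangle<\beta'$, and each bracket in (3.3) is at most $\varepsilon^2/2$. Thus $(u,w)\in\partial_{\varepsilon^2}F(x,v)$.

Renorm $X$ by $\|\cdot\|+|\langle\cdot,u\rangle|$. The equivalent norm $\|\cdot\|+|\langle\cdot,v\rangle|$ on $V^*$ is weak* lower semicontinuous, so it is dual to an equivalent norm on $V$. With these norms, (F1) and Lemma 3.3(iii) give $(u',v')\in A(x',w')$, each of the four components having moved by at most $\varepsilon$. The computation in (3.1), applied in $X$ and in $W$, yields
$$\langle x',u'\rangle+\langle w',v'\rangle\leq\alpha+\beta'+\varepsilon\big(4+\|x\|+\|w\|+|\alpha|+|\beta'|\big).$$
For small $\varepsilon$, we have $(x',w')\in U$ and the right-hand side is less than $\gamma$. This contradicts (3.6). ∎

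Radial slopes do not change under restriction to a subspace. Proposition 3.5 therefore reduces maximality to a finite-dimensional question.

**Proposition 3.6** *Under Assumption 3.2, the operator $A$ is maximally monotone and of type (FPV).*

*Proof.* Let $(u,v)\in A(x,w)$ and $(u',v')\in A(x',w')$. The subgradient inequalities give
$$\langle x-x',u-u'\rangle\geq\langle w-w',Tx-Tx'\rangle\geq-\langle w-w',v-v'\rangle,$$
so $A$ is monotone.

Let $U$ be an open convex set containing a point $(x_1,w_1)\in C\times\Delta$. Let $(x_0,w_0)\in U$, and suppose that $((x_0,w_0),(u_0,v_0))$ is monotonically related to the part of $\operatorname{gra}A$ over $U$. It suffices to show that $(u_0,v_0)\in A(x_0,w_0)$; the choice $U=X\oplus W$ then gives maximality.

Assumption 3.2 is preserved when $C$, $T$, $h$, and $\psi$ are replaced by
$$C-x_0,\qquad T(\cdot+x_0),\qquad h(\cdot+x_0)+\langle w_0,T(\cdot+x_0)\rangle,\qquad\psi(\cdot+w_0).$$
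This translates the argument of $A$, so we may assume that $(x_0,w_0)=(0,0)$. In case (A), set $e=w_1$.

Take finite-dimensional subspaces $X_0\ni x_1$ and $W_0\ni w_1,e$. Let $A_0$ be the operator (3.2) on $X_0\oplus W_0$ built from $C\cap X_0$, $h$, $\psi|_{W_0}$, and $x\mapsto(Tx)|_{W_0}$. These data satisfy (B) with $V=W_0^*$. By Lemma 3.3, $\operatorname{gra}A_0$ is the graph of the subdifferential of a function in $\Gamma_0(X_0\oplus W_0^*)$, with two paired variables exchanged. Hence $A_0$ is maximally monotone, and it is of type (FPV) by (F3). Its domain contains $\operatorname{ri}(C\cap X_0)\times\operatorname{ri}(\Delta\cap W_0)$ and therefore meets $U$.

Suppose that there exist $(x,w)\in U$, $(u,v)\in A_0(x,w)$, and $\gamma\in\mathbb R$ such that
$$\langle x,u\rangle+\langle w,v\rangle<\gamma<\langle x,u_0\rangle+\langle w,v_0\rangle.$$
Then (3.6) holds on the open set
$$U'=\{(x',w')\in U\mid\langle x',u_0\rangle+\langle w',v_0\rangle>\gamma\}.$$
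By (2.1) in $X_0$ and $W_0$, we have $r(k_w,x)\leq\langle x,u\rangle$ and $r(\psi,w)\leq\langle w,v\rangle+\langle w,Tx\rangle$. Thus $(x,w)$ is deficient in $U'$, contrary to Proposition 3.5.

Type (FPV) of $A_0$ now gives $(u_0|_{X_0},v_0|_{W_0})\in A_0(0,0)$. In particular, $(0,0)\in C\times\Delta$, and the subgradient inequalities expressing $(u_0,v_0)\in A(0,0)$ hold on $X_0$ and $W_0$. These subspaces can be chosen to contain any prescribed points, so the inequalities hold everywhere. ∎

We return to Problem 1.1 and introduce its dual.

**Problem 3.7** In the setting of Problem 1.1,
$$\underset{w\in\operatorname{dom}\phi^*,\;y^*\in Y^*}{\text{minimize}}\;\;\phi^*(w)+h_w^*(-L^*y^*)+g^*(y^*).$$
The optimal value is $\mu^*$, and $\mathscr D$ is the set of minimizers with finite value.

**Theorem 3.8** *In the setting of Problems 1.1 and 3.7, let $\boldsymbol X=X\oplus W\oplus Y^*$. Define $\boldsymbol M\colon\boldsymbol X\to2^{\boldsymbol X^*}$ and $\boldsymbol S\colon\boldsymbol X\to\boldsymbol X^*$ by*
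$$\begin{aligned}\boldsymbol M(x,w,y^*)&=\partial h_w(x)\times\big(\partial\phi^*(w)-f(x)\big)\times\partial g^*(y^*),\\\boldsymbol S(x,w,y^*)&=(L^*y^*,0,-Lx),\end{aligned}$$
*with $\boldsymbol M(x,w,y^*)=\varnothing$ if $(x,w)\notin C\times\operatorname{dom}\phi^*$. Then:*

*(i) $\boldsymbol M$ and $\boldsymbol M+\boldsymbol S$ are maximally monotone and of type (FPV).*

*(ii) $\boldsymbol S$ is skew and $\|\boldsymbol S\|=\|L\|$.*

*(iii) $\boldsymbol M+\boldsymbol S+\boldsymbol B$ is maximally monotone for every maximally monotone $\boldsymbol B$ with domain $\boldsymbol X$.*

*(iv) $\mu\geq-\mu^*$. The set $\operatorname{zer}(\boldsymbol M+\boldsymbol S)$ is closed and convex. It equals $\mathscr P\times\mathscr D$ if $\mu=-\mu^*$, and it is empty otherwise.*

*(v) Suppose that $W=Z^*$, that $\mu>-\infty$, and that $0\in\operatorname{sri}\Omega$, where*
$$\Omega=\big\{(z-f(x),\,y-Lx)\;\big|\;x\in C,\;z\in\operatorname{dom}\phi,\;y\in\operatorname{dom}g\big\}.$$
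*Then $\mu=-\mu^*$, $\mathscr D\neq\varnothing$, and $\mathscr P$ is the projection of $\operatorname{zer}(\boldsymbol M+\boldsymbol S)$ onto $X$.*

*Proof.* (i): In Assumption 3.2, take $W\oplus Y^*$ as the multiplier space and set
$$Tx=(f(x),Lx),\qquad\psi(w,y^*)=\phi^*(w)+g^*(y^*).$$
Then $k_{(w,y^*)}=h_w+\langle\cdot,L^*y^*\rangle$. Hence [a] implies (A), and [b] implies (B) with $V=Z\oplus Y$ and $\theta(z,y)=\phi(z)+g(y)$. The operator (3.2) is $\boldsymbol M+\boldsymbol S$, so Proposition 3.6 applies. Replacing $L$ by $0$ gives the claim for $\boldsymbol M$.

(ii): For $\boldsymbol x=(x,w,y^*)$, we have $\langle\boldsymbol x,\boldsymbol S\boldsymbol x\rangle=0$ and $\|\boldsymbol S\boldsymbol x\|^2=\|L^*y^*\|^2+\|Lx\|^2$.

(iii): Combine (i) and (F4).

(iv): For $x\in C$ and $w\in\operatorname{dom}\phi^*$, the sum of the primal and dual objective values is
$$\begin{aligned}&\big[h_w(x)+h_w^*(-L^*y^*)+\langle Lx,y^*\rangle\big]+\big[\phi(f(x))+\phi^*(w)-\langle w,f(x)\rangle\big]\\&\quad+\big[g(Lx)+g^*(y^*)-\langle Lx,y^*\rangle\big].\end{aligned}$$
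Each bracket is nonnegative. Since $\phi^{**}|_Z=\phi$ and $g^{**}|_Y=g$, all three vanish exactly when $(x,w,y^*)\in\operatorname{zer}(\boldsymbol M+\boldsymbol S)$. This proves the inequality and the description of the zero set, which is closed and convex by maximality.

(v): When $W=Z^*$, [a] implies [b]. Thus Lemma 3.3 applies to the data in (i). The projection of $\operatorname{dom}F$ onto $V$ is $\Omega$, the primal objective is $F(\cdot,0)$, and the dual objective is $F^*(0,\cdot)$. Since $0\in\Omega$, the value $\mu$ is finite. Apply (F5) and (iv). ∎

**Remark 3.9** Consider Example 1.2 with $m=1$ and $h=0$.

(i) The function $(u,w)\mapsto h_w^*(u)$ is given by the perspective of $f^*$, so Problem 3.7 is the dual problem of [4]. We have $\partial h_w=w\,\partial f$ for $w>0$, while $\partial h_0$ is the normal cone operator of $\operatorname{dom}f$. This reading of $0\,\partial f$, and the exclusion of constant $\phi$, are the conventions adopted in [5].

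(ii) The qualification condition [4, Assumption 3.3] implies $0\in\operatorname{sri}\Omega$. It provides $x_0\in C$ with $f(x_0)\in\operatorname{int}\operatorname{dom}\phi$, and it states that the cone $Y_0$ generated by $\operatorname{dom}g-L(f^{-1}(\operatorname{dom}\phi))$ is a closed subspace.

For $x\in C$ and small $t>0$, we have $x_0+t(x-x_0)\in f^{-1}(\operatorname{dom}\phi)$. Hence $L(x-x_0)\in Y_0$ and $\Omega\subset\mathbb R\times Y_0$. Next, fix $y_0\in\operatorname{dom}g$ and write $Lx_0-y_0=\lambda(y_1-Lx_1)$, with $\lambda\geq0$, $y_1\in\operatorname{dom}g$, and $f(x_1)\in\operatorname{dom}\phi$. The point $x_2=(x_0+\lambda x_1)/(1+\lambda)$ satisfies $Lx_2\in\operatorname{dom}g$ and $f(x_2)\in\operatorname{int}\operatorname{dom}\phi$. Thus $0\in\Omega$, and the convex cone generated by $\Omega$ contains $\mathbb R\times\{0\}$ and projects onto $Y_0$. It therefore equals $\mathbb R\times Y_0$.

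**Remark 3.10** The semicontinuity in [a] and [b] cannot be replaced by lower semicontinuity of the perturbation function $F$. Take $X=Z=c_0$, $W=\ell^1$, $Y=\{0\}$, $h=0$, and $\phi=\iota_{\{0\}}$. Let $f(x)=(kx_k)_{k\geq1}$ on $C=\{x\in c_0\mid kx_k\to0\}$. Every $h_w$ is convex, and $F$ is the indicator function of a closed subspace.

The graph of $\boldsymbol M$ consists of the points $\big((x,w),((kw_k)_k,-f(x))\big)$ with $x\in C$ and $(kw_k)_k\in\ell^1$. The point $\big(((1/k)_k,0),(0,(-1)_k)\big)$ has monotonicity product $0$ with each of them, but $(1/k)_k\notin C$. Hence $\boldsymbol M$ is not maximal.

## 4 Proximal analysis

Proximal methods require solutions to resolvent inclusions. In nonreflexive spaces, maximality does not guarantee even approximate solutions. For reflexive $Z$, in particular in Example 1.2, the next theorem gives the exact condition.

**Theorem 4.1** *In Theorem 3.8, suppose that $Z$ is reflexive and $W=Z^*$. Set $G(x,z)=h(x)+\phi(f(x)+z)$ on $C\times Z$, and $G=+\infty$ elsewhere. The following are equivalent:*

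*(i) $\boldsymbol M+\boldsymbol S$ is of type (D).*

*(ii) $\operatorname{ran}\big((\boldsymbol M+\boldsymbol S)(\cdot+\boldsymbol x)+J_\varepsilon\big)=\boldsymbol X^*$ for all $\boldsymbol x\in\boldsymbol X$ and $\varepsilon>0$.*

*(iii) For all $(x^{**},z)\in\operatorname{dom}G^{**}\subset X^{**}\times Z$ and $\zeta\in\operatorname{dom}g^{***}\subset Y^{***}$,*
$$\langle L^{**}x^{**},\zeta\rangle\geq\langle\zeta|_Y,L^{**}x^{**}\rangle.\tag{4.1}$$

*Proof.* By Lemma 3.3 with $V=Z$, we have $G\in\Gamma_0(X\oplus Z)$. For $(u,z,\eta)\in\boldsymbol X^*=X^*\oplus Z\oplus Y^{**}$, the same lemma shows that $(u,z,\eta)\in(\boldsymbol M+\boldsymbol S)(x,w,y^*)$ if and only if
$$(u-L^*y^*,w)\in\partial G(x,z)\quad\text{and}\quad\eta+Lx\in\partial g^*(y^*).$$
Hence the proper lower semicontinuous convex function
$$\Phi(x,w,y^*;u,z,\eta)=G(x,z)+G^*(u-L^*y^*,w)+g^*(y^*)+g^{**}(\eta+Lx)$$
majorizes the pairing, with equality exactly on $\operatorname{gra}(\boldsymbol M+\boldsymbol S)$.

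Take $\boldsymbol u=(u,z,\eta)\in\boldsymbol X^*$ and $\boldsymbol x^{**}=(x^{**},w,\zeta)\in\boldsymbol X^{**}$. Set $p=u-L^*(\zeta|_Y)$ and $q=\eta+L^{**}x^{**}$. Using the arguments of the four terms of $\Phi$ as independent variables in the supremum defining $\Phi^*$, we obtain
$$\Phi^*(\boldsymbol u,\boldsymbol x^{**})=G^*(p,w)+G^{**}(x^{**},z)+g^{**}(q)+g^{***}(\zeta).$$
Consequently,
$$\begin{aligned}\Phi^*(\boldsymbol u,\boldsymbol x^{**})-\langle\boldsymbol u,\boldsymbol x^{**}\rangle={}&\big[G^*(p,w)+G^{**}(x^{**},z)-\langle p,x^{**}\rangle-\langle w,z\rangle\big]\\&+\big[g^{**}(q)+g^{***}(\zeta)-\langle q,\zeta\rangle\big]\\&+\langle L^{**}x^{**},\zeta\rangle-\langle\zeta|_Y,L^{**}x^{**}\rangle.\end{aligned}$$
This is $+\infty$ unless $(x^{**},z)\in\operatorname{dom}G^{**}$ and $\zeta\in\operatorname{dom}g^{***}$. Once such $x^{**}$, $z$, and $\zeta$ are fixed, the variables $(p,w)$ and $q$ are free, and each bracket has infimum $0$ by the definition of the conjugate. Thus $\Phi^*$ majorizes the pairing if and only if (iii) holds. The conclusion follows from Theorem 3.8(i) and (F6). ∎

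**Corollary 4.2** *In the setting of Theorem 4.1, $\boldsymbol M$ is of type (D). For fixed $X$, $Y$, and $L$, the operator $\boldsymbol M+\boldsymbol S$ is of type (D) for every choice of the remaining data with $Z$ reflexive and $W=Z^*$ if and only if $L$ is weakly compact.*

*Proof.* The first claim is the case $L=0$. Recall that $L$ is weakly compact if and only if $L^{**}(X^{**})\subset Y$. In that case, (4.1) is an equality.

Otherwise, choose $x^{**}$ with $L^{**}x^{**}\notin Y$. By the Hahn–Banach theorem, some $\zeta\in Y^{***}$ of norm $1$ vanishes on $Y$ and satisfies $\langle L^{**}x^{**},\zeta\rangle<0$. Take $Z=\mathbb R$, $C=X$, $f=h=0$, $\phi=\mathrm{Id}$, and $g=\|\cdot\|$. Then $\operatorname{dom}G^{**}=X^{**}\times\mathbb R$ and $\operatorname{dom}g^{***}$ is the closed unit ball, so (4.1) fails. ∎

**Remark 4.3** For $\boldsymbol S$ alone, the weak compactness criterion follows from the theorem of Bauschke and Borwein [1] on bounded linear monotone operators. Theorem 4.1 is its counterpart for individual nonlinear composite problems. Corollary 4.2 also shows that type (FPV) in Theorem 3.8(i) cannot be strengthened to type (D), even for scalar $f$: take $L=\mathrm{Id}$ on any nonreflexive space.
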